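# On condensation and self-similar growth in a kinetic model of social contacts with uncertain tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic epidemic models with uncertain social features describe the formation of contacts by a Fokker–Planck equation. Its drift depends on the current mean number of contacts and on a parameter $\delta\in[-1,1]$. If the mean is frozen, the equilibrium is fat-tailed for $\delta<0$ and slim-tailed for $\delta>0$. For $|\delta|<1$, however, the mean is not conserved. We determine the asymptotic profile of the nonlinear equation in this range, without epidemic exchange or control, for every initial law on $(0,\infty)$ with finite mean and whenever the frozen equilibrium is normalizable. The two signs of $\delta$ exchange their roles. For $-1<\delta<0$ the mean grows like a power of time, and the distribution rescaled by its mean converges at rate $O(1/t)$ to a profile with stretched-exponential tails. For $0<\delta<1$ the mean tends to zero, and a vanishing fraction of the agents acquires an explicit positive share of all contacts. A necessary and sufficient condition on the initial tail decides whether this collapse takes finite time.

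## 1 Introduction

The distribution of daily contacts affects the spread of an infection, because highly connected individuals are both more exposed and more infectious. Dimarco, Perthame, Toscani and Zanella [2] coupled a compartmental model with a fast kinetic process that generates this distribution. Franceschi, Medaglia and Zanella [1] made the process depend on an uncertain parameter $\delta\in[-1,1]$, whose sign is meant to decide whether the society has fat or slim tails. Their operator has since been used for the control of tails [3] and for uncertainty quantification [4].

This interpretation of $\delta$ comes from the equilibrium computed with the mean number of contacts held fixed. Relaxation for linear equations of that kind has been studied by entropy methods [6, 7] and by particle simulations [5]. In the model, however, agents compare themselves with the *current* mean. It is observed in [1, 3, 4] that the mean is conserved for $\delta=\pm1$, and [4, Remark 2.2] points to the lack of conservation for other values as the obstacle to a macroscopic closure. We have found no published description of the asymptotic profile for those values.

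In this paper we ask which tails the self-consistent dynamics actually produces when $|\delta|<1$. We consider the contact dynamics alone, with an initial law of finite mean and a normalizable frozen equilibrium.

- For $-1<\delta<0$, the growth of the mean cuts off the power law. The distribution rescaled by its mean converges to a slim-tailed profile, with an error bound that depends on the initial law only through its mean (Theorem 3.2).
- For $\delta=0$, the rescaled distribution converges to the expected lognormal law (Proposition 3.3).
- For $0<\delta<1$, the mean tends to zero, and we characterize the data for which this takes finite time (Theorem 4.3). An explicit share of the contacts condenses on a vanishing fraction of the agents, so every normalized moment of order greater than one diverges (Theorem 4.5).

The last phenomenon resembles the loss of excess mass in the Becker–Döring equations [8] and in their Fokker–Planck analogue [9]. Those results rest on a decreasing free energy, and we know of none for the present equation. The mechanism also differs from the condensation caused by a drift that is superlinear in the density [10].

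We work instead with the stochastic order, which has been used for other McKean–Vlasov equations, see e.g. [11]. Combined with the homogeneity argument of Bénilan and Crandall [12], it gives a lower bound on the whole distribution in terms of its mean. To prove condensation we then show that the solution returns near the frozen equilibrium more often than it can escape from it.

Section 2 presents the model, its well-posedness and the lower bound. Sections 3 and 4 treat $\delta\le0$ and $\delta>0$. Section 5 discusses the consequences for the quantities that enter the epidemic model.

## 2 Contact dynamics with a self-consistent mean

### 2.1 The model and its frozen equilibria

In [1] the density of susceptible agents with $x$ contacts solves
$$\partial_tf_S=-\beta xf_S\,m_I\rho_I+\tau^{-1}\bar Q(f_S),$$
where $\rho_I$ and $m_I$ are the mass and the mean of the infected compartment. The operator $\bar Q$ depends on a drift strength $\mu$, a noise strength $\sigma^2$ and the uncertain parameter $\delta$. We fix a realization of $\delta$ and set
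$$\lambda=\frac{\mu}{\sigma^2},\qquad \alpha=\frac{1+\delta}2,\qquad \omega=\frac{1-\delta}2,\qquad \ell(y)=\frac{y^\delta-1}{\delta},$$
with $\ell(y)=\log y$ if $\delta=0$. Note that $\alpha+\omega=1$, $\alpha-\omega=\delta$ and $\delta-1=-2\omega$.

In the absence of infection, and with time measured in units of $2\tau/\sigma^2$, the equation is
$$\partial_tf=\partial_x\Big[\lambda x^{\omega}\ell\big(x/m(t)\big)f+\partial_x\big(x^{1+\omega}f\big)\Big],\qquad m(t)=\int_0^\infty xf\,dx,\tag{1}$$
with no flux at $x=0$. Throughout the paper we assume:

**(H)** $-1<\delta<1$, $\lambda>\max\{0,\delta\omega\}$, and the initial datum $f_0$ is a probability measure on $(0,\infty)$ with finite mean $m_0$.

For $\eta\ge0$ define the probability density
$$G_\eta(y)=C_\eta\,y^{-1-\omega}\exp\Big\{-\lambda\int_1^y\frac{\ell(u)}u\,du-\frac\eta\alpha y^\alpha\Big\}.\tag{2}$$
The frozen equilibrium of [1] is $m^{-1}G_0(x/m)$. For $\delta\neq0$,
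$$G_0(y)\propto y^{\lambda/\delta-\omega-1}\exp(-\lambda y^\delta/\delta^2),$$
so the condition on $\lambda$ in (H) says that $G_0$ is normalizable. For $\eta>0$ all positive moments of $G_\eta$ are finite.

Let $\xi_\eta$ have law $G_\eta$, and set $\varrho(\eta)=\mathbb E\xi_\eta$ and $\varrho_0=\varrho(0)$. The family $G_\eta$ has a monotone likelihood ratio, so it decreases stochastically in $\eta$. For $\eta>0$ we have $\varrho'(\eta)=-\alpha^{-1}\mathrm{Cov}(\xi_\eta,\xi_\eta^\alpha)<0$, and $\varrho$ decreases continuously from $\varrho_0\in(0,\infty]$ to $0$.

**Lemma 2.1.** *We have $\varrho_0>1$ if $\delta<0$, $\varrho_0=1$ if $\delta=0$, and $\varrho_0<1$ if $\delta>0$. If $\delta\ne0$ and $\varrho_0<\infty$, which is always the case for $\delta>0$, then*
$$\varrho_0=h^{-1/\delta}\,\frac{\Gamma(h+\alpha/\delta)}{\Gamma(h-\omega/\delta)},\qquad h=\frac\lambda{\delta^2}.\tag{3}$$

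*Proof.* If $\delta=0$, then $G_0\propto y^{-3/2}\exp(-\frac\lambda2\log^2y)$, and the substitution $y\mapsto1/y$ gives $\varrho_0=1$.

If $\delta\neq0$, the variable $h\xi_0^\delta$ has a Gamma law of shape $h-\omega/\delta$, which gives (3). Put $q=1/\delta$. The arguments of $\Gamma$ in (3) are $h+\frac12\pm\frac q2$. Gauss's integral for the digamma function gives
$$\frac{\Gamma'}{\Gamma}\Big(h+\frac12+u\Big)-\log h=\int_0^\infty e^{-hr}\Big(\frac1r-\frac{e^{-ur}}{2\sinh(r/2)}\Big)dr.$$
Integrating in $u$ from $-q/2$ to $q/2$, we get
$$\log\varrho_0=\int_0^\infty\frac{e^{-hr}}r\Big(q-\frac{\sinh(qr/2)}{\sinh(r/2)}\Big)dr.$$
The integrand is negative for $q>1$ and positive for $q<-1$. ∎

Thus for $0<|\delta|<1$ the frozen equilibrium does not have the mean that was used to construct it. For $\delta<0$ we denote by $\eta_*>0$ the unique solution of $\varrho(\eta_*)=1$.

### 2.2 Existence, uniqueness and comparison

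Given continuous functions $n(t)>0$ and $\eta(t)\ge0$, consider
$$\mathcal L_{n,\eta}\varphi=x^{1+\omega}\varphi''-\big[\lambda x^\omega\ell(x/n)+\eta x\big]\varphi'.$$
In the variable $v=x^\alpha$, this operator generates the diffusion
$$dV=B(t,V)\,dt+\alpha\sqrt{2V}\,dW,\qquad B=-\alpha\big[\omega+\lambda\ell(v^{1/\alpha}/n)+\eta v\big].\tag{4}$$
We write $X=V^{1/\alpha}$.

For $\delta>0$ the coefficients of (4) are continuous with at most linear growth, and $B(t,0)>0$ by (H). A nonnegative solution therefore exists. For $\delta\le0$ the coefficients are locally Lipschitz on $(0,\infty)$ and $B(t,0^+)=+\infty$. Comparison with a squared Bessel process then shows that solutions with $V_0>0$ stay positive. In both cases $B$ is decreasing in $v$, so the Yamada–Watanabe argument gives pathwise uniqueness and comparison [13, Chapters IV and VI].

Moments of order $p\geq 1$ propagate, since $|\mathcal L_{n,\eta}x^p|\le C(1+x^p)$ locally in time. Since $|B|\le B+C(1+x)$, equation (4) also gives $\mathbb E\int_0^t|B|<\infty$. These bounds justify Dynkin's formula for the observables used below: one conditions on $X_0$ and, if necessary, regularizes at the origin by a shift in $v$.

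A *solution* of (1) is a narrowly continuous curve of probability measures on $[0,\infty)$, with continuous positive mean and $\int_0^t\!\int|\ell|f<\infty$, such that
$$\frac d{dt}\int\varphi f=\int(\mathcal L_{m,0}\varphi)f\qquad\text{for all }\varphi(x)=\psi(x^\alpha),\quad \psi\in C_c^2(\mathbb R).$$
The test functions need not vanish at the origin, which encodes the no-flux condition.

The superposition principle [14] states that a narrowly continuous probability solution of a linear Fokker–Planck equation, whose coefficients are integrable against it in space and time, is the flow of marginals of a solution of the corresponding martingale problem. Hence a solution of (1) is the law of the process with generator $\mathcal L_{m,0}$. We use three properties of the linear processes.

**(P1) Comparison.** Let $X,X'$ be driven by the same noise, with $n\le n'$ and $\eta\ge\eta'$. On the event $\{X_0\le X_0'\}$ we have $X_t\le X_t'$ for all $t$.

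**(P2) Scaling.** Let $X$ have generator $\mathcal L_{n,0}$. For $\gamma>0$, the process $\gamma X_{\gamma^{-\alpha}t}$ has generator $\mathcal L_{\tilde n,0}$ with $\tilde n(t)=\gamma n(\gamma^{-\alpha}t)$. If $n\in C^1$, then in the time $s=\int_0^tn^{-\alpha}$ the process $X/n$ has generator $\mathcal L_{1,\eta}$ with $\eta=\frac d{ds}\log n$. In this identity $\eta$ may have either sign.

**(P3) Invariance.** For constant $\eta\ge0$, the law $G_\eta$ is invariant for $\mathcal L_{1,\eta}$. Indeed, its flux vanishes and $yG_\eta(y)\to0$ as $y\to0$, so it is a stationary weak solution.

Let $\mathcal M[n](t)=\mathbb EX_t$, where $X$ has generator $\mathcal L_{n,0}$ and initial law $f_0$. Solutions of (1) correspond to fixed points of $\mathcal M$.

**Proposition 2.2.** *Equation (1) has a unique maximal solution, defined on an interval $[0,T)$. The function $m^\alpha$ is $C^1$ and Lipschitz, and $m(t)\to0$ as $t\uparrow T$ if $T<\infty$. Moreover, if $\bar n>0$ is continuous and $\mathcal M[\bar n]\le\bar n$ on $[0,T)$, then $m\le\bar n$.*

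*Proof.* Let $n\le n'$ take values in $[1/K,K]$ on $[0,t_1]$, and let $V\le V'$ be the corresponding solutions of (4), with $\eta=0$ and the same initial value. Put $\psi(v)=(1+v)^{1/\alpha}$. For either generator,
$$\partial_v(\mathcal L\psi)=\alpha^2(v\psi'')'+\Big(\partial_vB+\frac\omega\alpha\frac B{1+v}\Big)\psi'\le C\psi'.$$
Indeed, $\partial_vB<0$, and $B$ is bounded above except as $v\to0$ when $\delta\le0$, in which case $B=o(|\partial_vB|)$. Therefore $u=\mathbb E[\psi(V')-\psi(V)]$ satisfies
$$\dot u\le Cu+C(n'-n)\,\mathbb E[X^\delta+X^\alpha].$$
By comparison with the processes having $n\equiv1/K$ and $n\equiv K$, the last expectation is bounded by a fixed integrable function of time. Since $u\ge\mathbb E[X'-X]$, there is $w\in L^1(0,t_1)$, independent of $n$ and $n'$, with
$$0\le\mathcal M[n'](t)-\mathcal M[n](t)\le\int_0^tw\,(n'-n).\tag{5}$$

Applied to the minimum and maximum of two functions, (5) shows that an iterate of $\mathcal M$, truncated to $[1/K,K]$, is a contraction. This gives existence and uniqueness until $m$ leaves $(1/K,K)$, for every large $K$. With $Y_t=X_t/m(t)$ we have
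$$\frac d{dt}m^\alpha=-\alpha c,\qquad c=\mathbb E\,b(Y),\qquad b(y)=\lambda y^\omega\ell(y).\tag{6}$$
The function $b$ is continuous and sublinear, and $\mathbb EY=1$. Hence $c$ is continuous and bounded, and the solution continues unless $m$ tends to zero.

Finally, if $\mathcal M[\bar n]\le\bar n$, then
$$(m-\bar n)_+\le\mathcal M[m\vee\bar n]-\mathcal M[\bar n]\le\int_0^tw\,(m-\bar n)_+,$$
and Gronwall's lemma gives $m\le\bar n$. ∎

### 2.3 A universal lower bound

From now on $X_t$ has law $f(t)$, and $g(t)$ is the law of $Y_t=X_t/m(t)$. We write $\mathcal W_1$ for the Wasserstein distance of order one. For stochastically ordered laws it equals the difference of the means.

**Proposition 2.3.** *The function*
$$\varepsilon(t)=\frac{m(t)^\alpha}{\alpha t}$$
*is nonincreasing on $(0,T)$, and $Y_t$ stochastically dominates $\xi_{\varepsilon(t)}$. In particular,*
$$c\ge-\varepsilon,\qquad\varrho(\varepsilon)\le1,\qquad\mathcal W_1(g,G_\varepsilon)=1-\varrho(\varepsilon).\tag{7}$$

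*Proof.* Let $\gamma>1$. By (P2), $\tilde n(t)=\gamma m(\gamma^{-\alpha}t)$ is the mean of the process with generator $\mathcal L_{\tilde n,0}$ started from $\gamma X_0\ge X_0$. Hence $\mathcal M[\tilde n]\le\tilde n$, and so $m\le\tilde n$. This is the monotonicity of $\varepsilon$, and it gives $c\ge-\varepsilon$ by (6).

Fix $t$, and set $\eta=\varepsilon(t)$ and $n(u)=(\alpha\eta u)^{1/\alpha}$. Then $n\le m$ on $(0,t]$, with equality at $t$. At a time $t_0\in(0,t)$, start a process $X'$ with generator $\mathcal L_{n,0}$ from $n(t_0)\xi_\eta$, where $\xi_\eta$ is independent of $X_0$ and of the noise. By (P2) and (P3), $X'_t$ has the law of $m(t)\xi_\eta$. By (P1),
$$\mathbb P(X_t'>X_t)\le\mathbb P\big(n(t_0)\xi_\eta>X_{t_0}\big).$$
The right side tends to zero as $t_0\downarrow0$, because $X_{t_0}\to X_0>0$. This proves the domination. The rest follows from $\mathbb EY_t=1$. ∎

## 3 Self-similar growth in the fat-tailed regime

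In this section $\delta\le0$. The upper bound on the mean comes from a weighted contraction.

**Lemma 3.1.** *Let $Z$ have generator $\mathcal L_{1,\eta}$, with constant $\eta>0$, $Z_0>0$ and $\mathbb EZ_0<\infty$. Set*
$$\phi(y)=y^\alpha+\frac\alpha2y,\qquad\theta(\eta)=\min_{z\ge0}\frac{\lambda z^2+\omega\eta}{2z+1}>0.$$
*Then*
$$\mathbb EZ_s\le\varrho(\eta)+\frac2\alpha e^{-(\alpha\eta+\theta(\eta))s}\,\mathbb E\phi(Z_0).$$

*Proof.* We have $-b'(y)\le-\lambda\omega y^{-\alpha}\ell(y)$, which is nonpositive for $y\ge1$. For $y<1$,
$$-\ell(y)=\int_y^1u^{\delta-1}du\le y^\delta\log(1/y)\le y^{\delta-\omega}/\omega.$$
Thus $-b'\le\lambda z^2$ for all $y$, where $z=y^{-\omega}$.

Now $\mathcal L_{1,\eta}y^\alpha=-\alpha(\omega+\lambda\ell+\eta y^\alpha)$, $\mathcal L_{1,\eta}y=-b-\eta y$ and $\phi'=\alpha(z+\frac12)$. Consequently,
$$(\mathcal L_{1,\eta}\phi)'\le-\alpha\eta\,\phi'-\frac\alpha2(\lambda z^2+\omega\eta)\le-\big(\alpha\eta+\theta(\eta)\big)\phi'.$$
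Let $Z'\ge Z''$ start from $Z_0\vee\xi_\eta$ and $\xi_\eta$, with the same noise as $Z$. The quantity $\mathbb E[\phi(Z'_s)-\phi(Z''_s)]$ is initially at most $\mathbb E\phi(Z_0)$, and it decays at the stated rate. It bounds $\frac\alpha2\mathbb E[Z'_s-Z''_s]$ from above. Since $Z\le Z'$ and $\mathbb EZ''_s=\varrho(\eta)$, the claim follows. ∎

**Theorem 3.2 (Self-similar growth).** *Assume (H) and $-1<\delta<0$. Then $T=\infty$, and there is $C=C(\delta,\lambda)$ such that, for all $t>0$,*
$$\alpha\eta_*t\le m(t)^\alpha\le\alpha\eta_*t+Cm_0^\alpha,\qquad\mathcal W_1\big(g(t),G_{\eta_*}\big)\le\frac{Cm_0^\alpha}t.\tag{8}$$
*If $f_0$ has a finite moment of order $p>1$, then $\mathbb EY_t^p\to\mathbb E\xi_{\eta_*}^p<\infty$.*

*Proof.* By (7), $\varepsilon(t)\ge\eta_*$. This is the lower bound on $m$, and it implies $T=\infty$.

For the upper bound, let $\gamma_*=\alpha\eta_*+\theta(\eta_*)$ and $\eta(s)=\eta_*+e^{-\gamma_*s}$. Define $\bar n$ parametrically by
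$$\bar n=Km_0\exp\int_0^s\eta(u)\,du,\qquad t=\int_0^s\bar n^\alpha\,du.$$
By (P2), the process defining $\mathcal M[\bar n]$, divided by $\bar n$, has generator $\mathcal L_{1,\eta(\cdot)}$ and initial mean $1/K$. Since $\eta$ decreases, this process is dominated on $[0,s]$ by the one with constant parameter $\eta(s)$. Lemma 3.1, the monotonicity of $\theta$ and the concavity of $\phi$ give
$$\frac{\mathcal M[\bar n]}{\bar n}\le\varrho(\eta(s))+\frac2\alpha\phi(1/K)e^{-\gamma_*s}\le1-\Big(\min_{[\eta_*,\eta_*+1]}|\varrho'|-\frac2\alpha\phi(1/K)\Big)e^{-\gamma_*s}.$$
This is at most $1$ for $K=K(\delta,\lambda)$ large, so $m\le\bar n$ by Proposition 2.2. Since $\bar n\le Cm_0e^{\eta_*s}$ and $\gamma_*>\alpha\eta_*$,
$$\bar n^\alpha-\alpha\eta_*t=(Km_0)^\alpha+\alpha\int_0^se^{-\gamma_*u}\,\bar n^\alpha\,du\le Cm_0^\alpha.$$

Both $g(t)$ and $G_{\eta_*}$ have mean one and dominate $G_{\varepsilon(t)}$. Hence
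$$\mathcal W_1(g,G_{\eta_*})\le2\big(1-\varrho(\varepsilon)\big)\le C(\varepsilon-\eta_*)\le Cm_0^\alpha/t.$$

For the moments, use the time $s=\int_0^tm^{-\alpha}$, which tends to infinity. The function $M_p=\mathbb EY^p$ satisfies
$$M_p'=pc\,M_p+F,\qquad F=\mathbb E\big[(\mathcal L_{1,0}y^p)(Y)\big],\qquad|\mathcal L_{1,0}y^p|\le C(1+y^{p-\alpha}).$$
By (8) and (P3), $c\to\mathbb Eb(\xi_{\eta_*})=-\eta_*$. Since $|F|\le C(1+M_p^{1-\alpha/p})$, the function $M_p$ is bounded. Uniform integrability and (P3) then give $F\to p\eta_*\mathbb E\xi_{\eta_*}^p$, and the linear equation for $M_p$ gives the claim. ∎

The remainder in the estimate for $m^\alpha$ has the correct order. Indeed, $m^{-1}G_{\eta_*}(x/m)$ with $m^\alpha=m_0^\alpha+\alpha\eta_*t$ is an exact solution of (1).

**Proposition 3.3.** *Assume (H) and $\delta=0$. Then $T=\infty$ and $\mathcal W_1(g(t),G_0)\to0$.*

*Proof.* Here $b'(y)=\lambda y^{-1/2}(1+\log\sqrt y)\le\lambda$, and $\mathbb Eb(\xi_\eta)=-\eta\varrho(\eta)\le0$. The lognormal law has all moments, so $1-\varrho(\eta)\le C\eta$. Proposition 2.3 gives $c\le\lambda(1-\varrho(\varepsilon))\le C\varepsilon$. By (6), $\dot m/m\ge-C/t$, and so $T=\infty$.

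For any constant $\eta>0$ we have $\varrho(\eta)<1$. The construction of $\bar n$ in the preceding proof, with this constant $\eta$, gives $m^\alpha\le\alpha\eta t+C(\eta)m_0^\alpha$. Hence $\varepsilon\to0$, and $\mathcal W_1(g,G_0)\le2(1-\varrho(\varepsilon))\to0$. ∎

## 4 Collapse and condensation in the slim-tailed regime

In this section $0<\delta<1$, so $\omega<\alpha$ and $\varrho_0<1$. We set
$$k=\frac{\lambda\omega}\delta,\qquad a(t)=\int_0^tm^{-\delta},\qquad\mathcal T(r)=\mathbb E[X_0;X_0>r].$$

### 4.1 The collapse time

The first lemma limits the speed at which an agent can lose contacts.

**Lemma 4.1.** *For $t_0\le t<T$,*
$$\mathbb E[X_t\mid X_{t_0}=x]\ge\big(x^\omega-k(a(t)-a(t_0))\big)_+^{1/\omega}.$$

*Proof.* The drift of $X$ is $\frac\lambda\delta(X^\omega-m^{-\delta}X^\alpha)$. By Jensen's inequality, the conditional mean $u$ satisfies $\dot u\ge-\frac\lambda\delta m^{-\delta}u^\alpha$. Integrating this inequality gives the claim. ∎

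The second lemma concerns the frozen dynamics. Write $\bar G(x)=\mathbb P(\xi_0>x)$.

**Lemma 4.2.** *Let $Z$ have generator $\mathcal L_{1,0}$, and let $p\ge2$. There are a constant $C$ and a function $\zeta$, with $\zeta(u)\to0$ as $u\to\infty$, such that for $x\ge0$ and $u,r>0$,*
$$\mathbb E_xZ_u\le\min\{x+C,\ \varrho_0/\bar G(x)\},\tag{9}$$
$$\mathbb E_xZ_u\le\varrho_0+\zeta(u)+Cx^\omega/u+x\min\{1,Cx^\omega/u\},\tag{10}$$
$$\mathbb E_x[Z_u;Z_u>r]\le x\min\{1,(x/r)^{p-1}\}+Cr^{1-p}.\tag{11}$$

*Proof.* Let $\Psi=(x^\omega+k'u)^j$, with $k'\in\{0,k/2\}$ and $1\le j\le p/\omega$. Since $\mathcal L_{1,0}x^\omega=-k+\omega(\lambda/\delta-\alpha)x^{-\delta}$,
$$(\partial_u+\mathcal L_{1,0})\Psi\le j(x^\omega+k'u)^{j-1}\Big[-\frac k2+(k+j\omega^2)x^{-\delta}\Big].$$
This is nonpositive for $x\ge K$, with $K$ large. Let $S=\inf\{u:Z_u\le K\}$. Optional stopping gives
$$\mathbb E_x[(Z_u^\omega+k'u)^j;S>u]\le x^{\omega j}.$$
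The choices $j=1,\ 1/\omega,\ 1+1/\omega,\ p/\omega$ yield
$$\mathbb P_x(S>u)\le\frac{Cx^\omega}u,\qquad\mathbb E_x[Z_u;S>u]\le x\min\Big\{1,\frac{Cx^\omega}u\Big\},\qquad\mathbb E_x[Z_u^p;S>u]\le x^p.\tag{12}$$

For nondecreasing $F\ge0$, properties (P1) and (P3) give
$$\mathbb E_xF(Z_u)\le\mathbb EF(\xi_0)/\bar G(x).\tag{13}$$
By the strong Markov property, $\mathbb E_x[F(Z_u);S\le u]\le\mathbb EF(\xi_0)/\bar G(K)$. Taking $F(y)=y$ and $F(y)=y\mathbf 1_{y>r}$, and using (12), we obtain (9) and (11).

Next we show that $\limsup_{u\to\infty}\mathbb E_KZ_u\le\varrho_0$. Couple $Z$, started at $K$, with a stationary process $U$. Their initial order is preserved, so
$$\frac d{du}\mathbb E(Z^\alpha-U^\alpha)_+=-\frac{\alpha\lambda}\delta\,\mathbb E(Z^\delta-U^\delta)_+.$$
The right side tends to zero along a sequence of times. All positive moments are bounded, by (13), so $\mathbb E(Z^\alpha-U^\alpha)_+$ tends to zero along the same sequence. Being monotone, it tends to zero as $u\to\infty$. The moment bounds then give $\mathbb E(Z-U)_+\to0$.

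Finally, split $\mathbb E_xZ_u$ according to whether $S\le u/2$, $u/2<S\le u$ or $S>u$. The first part is at most $\sup_{u'\ge u/2}\mathbb E_KZ_{u'}$. The second is at most $C\,\mathbb P_x(S>u/2)$. Together with (12), this proves (10). ∎

**Theorem 4.3 (Collapse).** *Assume (H) and $0<\delta<1$. Then $m(t)\to0$ as $t\uparrow T$, and*
$$T<\infty\quad\Longleftrightarrow\quad\int_1^\infty r^{-\alpha}\,\mathcal T(r)^\delta\,dr<\infty.\tag{14}$$

*Proof.* Fix $p\ge2$ with $(p-1)\delta>\omega$.

*Uniform bounds.* Evaluate the right side of (9) at $x=X_0/\bar m_0$. By dominated convergence, its expectation tends to $\varrho_0<1$ as $\bar m_0\to\infty$. So $\mathcal M[\bar m_0]\le\bar m_0$ for a large constant $\bar m_0$, and hence $m\le\bar m_0$. By (P1) and (11), for all $t<T$,
$$\mathbb E[X_t;X_t>r]\le\Theta(r):=\mathbb E\big[X_0\min\{1,(X_0/r)^{p-1}\}\big]+C\bar m_0^pr^{1-p}.$$
The function $\Theta$ is continuous and decreases to zero.

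*One step of decay.* Suppose that $m\le\bar m\le\bar m_0$ on $[t_0,T)$. Let $r(\bar m)$ be the least $r\ge\bar m_0$ with $\Theta(r)\le\frac14(1-\varrho_0)\bar m$. Compare $X$ after $t_0$ with the process having $n\equiv\bar m$. Apply (10), separating the agents with $X_{t_0}>r(\bar m)$ from the others. As long as the solution exists, this gives
$$\frac{m(t_0+\bar m^\alpha u)}{\bar m}\le\varrho_0+\zeta(u)+\frac Cu\Big(\frac{r(\bar m)}{\bar m}\Big)^\omega+\frac{1-\varrho_0}4.$$
With $\theta=(1+\varrho_0)/2<1$, it follows that
$$m(t)\le\theta\bar m\qquad\text{for }t_0+C\bar m^\delta r(\bar m)^\omega\le t<T.\tag{15}$$

*Sufficiency.* Iterate (15) with $\bar m_i=\theta^i\bar m_0$. If $T=\infty$ this proves $m\to0$, and for $T<\infty$ that was shown in Proposition 2.2. Since $m>0$ on $[0,T)$,
$$T\le C\sum_{i\ge0}\bar m_i^\delta\,r(\bar m_i)^\omega\le C+C\int_{\bar m_0}^\infty r^{-\alpha}\,\Theta(r)^\delta\,dr.$$
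For the second inequality, write $r(\bar m_i)^\omega-\bar m_0^\omega$ as an integral of $\omega r^{-\alpha}$. Then sum a geometric series, using that $r(\bar m_i)>r\ge\bar m_0$ implies $\bar m_i\le C\Theta(r)$.

A dyadic decomposition gives
$$\Theta(2^i)\le C2^{-i(p-1)}+C\sum_{l=0}^i2^{-(i-l)(p-1)}\,\mathcal T(2^l).$$
The map $z\mapsto z^\delta$ is subadditive and $(p-1)\delta>\omega$, so
$$\sum_{i\ge0}2^{i\omega}\Theta(2^i)^\delta\le C+C\sum_{l\ge0}2^{l\omega}\mathcal T(2^l)^\delta.$$
Thus convergence of the integral in (14) implies $T<\infty$.

*Necessity.* Lemma 4.1 gives
$$m(t)\ge\Phi(a(t)),\qquad\Phi(z):=\mathbb E(X_0^\omega-kz)_+^{1/\omega}\ge2^{-1/\omega}\,\mathcal T\big((2kz)^{1/\omega}\big).\tag{16}$$
Since $m\to0$, either $a(T^-)=\infty$ or $\Phi$ vanishes beyond $a(T^-)$. As $dt=m^\delta da$, we obtain $T\ge\int_0^\infty\Phi(z)^\delta dz$. The substitution $r^\omega=2kz$ concludes the proof. ∎

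In particular, the Gamma initial data used in [1] collapse in finite time. For power-law data the same estimates give the order of the decay.

**Corollary 4.4.** *In the setting of Theorem 4.3, let $\mathbb P(X_0>x)\asymp x^{-q}$ as $x\to\infty$, with $q>1$. Then $T<\infty$ if and only if $q>\alpha/\delta$. For $q\ne\alpha/\delta$, set $\nu=(q-1)/|\delta q-\alpha|$. As $t\uparrow T$,*
$$m(t)\asymp t^{-\nu}\quad\text{if }q<\alpha/\delta,\qquad m(t)\asymp(T-t)^\nu\quad\text{if }q>\alpha/\delta.$$

*Proof.* We have $\mathcal T(r)\asymp r^{1-q}$, so the first claim follows from (14). Take also $p>q$ in the preceding proof. Then $\Theta(r)\le Cr^{1-q}$ for $r\ge\bar m_0$, and the waiting time in (15) is at most $C\bar m^{(\delta q-\alpha)/(q-1)}$. With $j=(\delta q-\alpha)/\omega$, (16) gives
$$m\ge C^{-1}(1+a)^{-(q-1)/\omega},\qquad\dot a\le C(1+a)^{1+j}.\tag{17}$$

If $j<0$, summing the waiting times gives $m\le Ct^{-\nu}$. Integrating (17) gives $1+a\le C(1+t)^{1/|j|}$, and hence the reverse bound.

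Let $j>0$. By Proposition 2.3,
$$m(t')\le2^{1/\alpha}m(t)\qquad\text{for }T/2\le t\le t'<T.\tag{18}$$
Restarting the iteration of (15) at a time $t$ near $T$ gives $T-t\le Cm(t)^{1/\nu}$, which is the lower bound. Since $\delta\nu=1+1/j$, it implies $a(t)\le C(T-t)^{-1/j}$.

By (17), $a(T^-)=\infty$ and $1+a(t)\ge C^{-1}(T-t)^{-1/j}$. Therefore, for a large fixed $K$ and $t''=T-K(T-t)$, we have $a(t)-a(t'')\ge C^{-1}(T-t)^{-1/j}$ near $T$. By (18), the left side is at most $C(T-t)m(t)^{-\delta}$. This gives the upper bound. ∎

### 4.2 Formation of the condensate

The law $g(t)$ has mean one, whereas $G_0$ has mean $\varrho_0<1$. We now show that $g(t)$ nevertheless converges to $G_0$, and that the missing contacts escape to infinity.

**Theorem 4.5 (Condensation).** *Assume (H) and $0<\delta<1$. As $t\uparrow T$, the law $g(t)$ converges narrowly to $G_0$, and*
$$\lim_{R\to\infty}\ \lim_{t\uparrow T}\ \frac1{m(t)}\int_{x>Rm(t)}xf(x,t)\,dx=1-\varrho_0>0,\tag{19}$$
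*with $\varrho_0$ given by (3). Moreover, $\mathbb EY_t^p\to\infty$ for every $p>1$. If $T<\infty$, then $m(t)^\alpha=o(T-t)$.*

*Proof.* We use the time $s=\int_0^tm^{-\alpha}$. It tends to infinity, because $m$ is bounded and $m^\alpha\le C(T-t)$ if $T<\infty$. The process $Y$ has generator $\mathcal L_{1,0}+c\,y\partial_y$, and
$$\frac d{ds}\log m=-c,\qquad\frac{da}{ds}=m^\omega,\qquad c\ge-\varepsilon.$$
By Theorem 4.3, $\varepsilon\to0$.

For continuous $\varphi$ of at most linear growth, write $\langle\varphi\rangle=\mathbb E\varphi(Y_s)-\mathbb E\varphi(\xi_0)$. If $\varphi$ is nondecreasing, Proposition 2.3 gives $\langle\varphi\rangle\ge\mathbb E\varphi(\xi_\varepsilon)-\mathbb E\varphi(\xi_0)=o(1)$ as $s\to\infty$. Hence
$$\varphi_1'\le\varphi_2'\quad\Longrightarrow\quad\langle\varphi_1\rangle\le\langle\varphi_2\rangle+o(1).\tag{20}$$
Set
$$A=\langle y^\alpha\rangle,\qquad D=\langle y^\delta\rangle,\qquad\kappa=\tfrac12(1-\varrho_0)=\tfrac12\langle y\rangle.$$
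The invariance of $G_0$ gives
$$c=\langle b\rangle=\frac\lambda\delta\langle y^\alpha-y^\omega\rangle,\qquad A'=\alpha c\,\mathbb EY^\alpha-\frac{\alpha\lambda}\delta D.\tag{21}$$
We shall prove that $A\to0$. All constants below depend only on $\delta$, $\lambda$ and a fixed cutoff function.

**Step 1: returns near $G_0$.** *There is $C_1$ such that, for each $d\in(0,1]$, every interval of length $C_1d^{-\alpha/\omega}$ that starts late enough contains a time with $D\le d$.*

Suppose that $D>d$ on $[s_0,s_0+L]$, where $s_0$ is so large that $\varepsilon\le\lambda d/(2\delta)$. Since $0\le\mathbb EY^\alpha\le1$, we have $c\,\mathbb EY^\alpha\le c+\varepsilon$ and $A(s)-A(s_0)\ge-1$. Integrating (21) gives
$$m(s)\le m(s_0)\exp\Big\{\frac1\alpha-\frac{\lambda d}{2\delta}(s-s_0)\Big\}\qquad\text{on }[s_0,s_0+L].\tag{22}$$
The increment of $ka$ on this interval is therefore at most $C_2m(s_0)^\omega/d$.

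Let $r^\omega=1+C_2/d$. By Lemma 4.1, an agent with $Y_{s_0}>r$ has conditional mean at least $m(s_0)$ at the end of the interval. For $s_0$ large, depending on $d$, Proposition 2.3 then gives
$$\frac{m(s_0+L)}{m(s_0)}\ge\mathbb P(Y_{s_0}>r)\ge\frac12\bar G(r)\ge\exp\big(-Cd^{-\delta/\omega}\big).$$
Comparison with (22) yields $L\le Cd^{-1-\delta/\omega}=Cd^{-\alpha/\omega}$.

**Step 2: two truncated observables.** Fix a concave, nondecreasing $C^2$ function $\chi$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Let $p=1+4/\omega$ and $R\ge1$, and define
$$\phi_R(y)=R\chi(y/R),\qquad\psi_R(y)=\chi\big((y/R)^p\big),$$
$$H=\langle\phi_R\rangle+\kappa A,\qquad N=\mathbb E\psi_R(Y)\ge\mathbb P(Y>R).$$
From now on, $o(1)$ refers to $s\to\infty$ with $R$ fixed. By (20) and (21),
$$\kappa A\le H+o(1),\qquad c\le\frac\lambda{\delta\kappa}H+o(1),\qquad\mathbb E\phi_R(Y)\le\varrho_0+H+o(1).\tag{23}$$
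We also have the pointwise bounds
$$\phi_R'\le2R^{2\omega}y^{\delta-1},\qquad y^{\alpha-1}\le R^{2\omega}y^{\delta-1}+R^{-2\omega},\qquad\psi_R'\le2p\,y^{\delta-1}.$$
The second follows by separating $y\le R^2$ from $y>R^2$. Since $\mathbb E\psi_R(\xi_0)\le CR^{-p}$, (20) gives
$$H\le\frac3\delta R^{2\omega}D+R^{-2\omega}+o(1),\qquad N\le\frac{2p}\delta D+CR^{-p}+o(1).\tag{24}$$

**Step 3: slow escape.** *If $R$ is large, and $s$ is large depending on $R$, then $H\le R^{-3\omega/2}$ implies*
$$N'\le CR^{-p},\qquad H'\le-C^{-1}R^{-2\omega}H+C'\big(R^{-4\omega}+N^\omega\big).\tag{25}$$

Under this assumption, (23) gives
$$c\le\frac\lambda{2\delta}(2R)^{-\omega},\qquad\mathbb E\phi_R(Y)\le1-\kappa.$$
For $y\le2R$ it follows that
$$(\mathcal L_{1,0}+cy\partial_y)y^p\le p\Big[\Big(p-1+\frac\lambda\delta\Big)y^{p-\alpha}-\frac\lambda{2\delta}y^{p-\omega}\Big]\le C,$$
because $\omega<\alpha$. The function $\psi_R$ is constant beyond $2R$, and $\chi$ is concave with $0\le\chi'\le1$. This proves the bound on $N'$.

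Next, the concavity of $\phi_R$ and the identity $c=\mathbb Eb(Y)$ give
$$\frac d{ds}\mathbb E\phi_R(Y)\le-c\big(1-\mathbb E[Y\phi_R'(Y)]\big)+\mathbb E\big[b(Y)(1-\phi_R'(Y))\big].$$
By Hölder's inequality and $\mathbb EY=1$, the last term is at most $\frac\lambda\delta\mathbb E[Y^\alpha;Y>R]\le\frac\lambda\delta N^\omega$. Adding $\kappa A'$, we obtain
$$H'\le-c\Big(1-\mathbb E[Y\phi_R'(Y)]-\kappa\alpha\,\mathbb EY^\alpha\Big)-\frac{\kappa\alpha\lambda}\delta D+\frac\lambda\delta N^\omega.$$
The bracket lies in $[0,1]$, since $y\phi_R'\le\phi_R$. The first term is thus at most $\varepsilon=o(1)$. Bounding $D$ from below by (24) proves (25).

**Step 4: conclusion.** Let $s_0$ be a large time with $D(s_0)\le R^{-4}$. By (24),
$$N(s_0)\le CR^{-4},\qquad H(s_0)\le CR^{-2\omega}.$$
As long as $H\le R^{-3\omega/2}$ and $s-s_0\le R^{p-4}$, the first inequality in (25) gives $N\le CR^{-4}$. The second then gives $H\le C_3R^{-2\omega}$. For large $R$ this is strictly less than $R^{-3\omega/2}$. By continuity, $H\le C_3R^{-2\omega}$ on all of $[s_0,s_0+R^{p-4}]$.

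By Step 1, every late interval of length $C_1R^{4\alpha/\omega}$ contains such a time $s_0$. Since $p-4=1+4\alpha/\omega$, the intervals $[s_0,s_0+R^{p-4}]$ cover a half-line when $R\ge C_1$. Hence $\limsup A\le CR^{-2\omega}$ for every large $R$. Together with (20), this gives $A\to0$.

The laws of $Y^\alpha$ and $\xi_\varepsilon^\alpha$ are stochastically ordered, so their $\mathcal W_1$ distance is $A+o(1)\to0$. Thus $g\to G_0$ narrowly. Since $\mathbb EY=1$,
$$\mathbb E[Y;Y>R]\to1-\int_0^RyG_0(y)\,dy,$$
which proves (19). For every exponent $p>1$ and every $R$, it also gives $\liminf\mathbb EY^p\ge R^{p-1}(1-\varrho_0)$.

Finally, $c\to0$, because $b$ is sublinear and $\mathbb Eb(\xi_0)=0$. If $T<\infty$, (6) gives $m(t)^\alpha=\alpha\int_t^Tc=o(T-t)$. ∎

## 5 Observable effects

The incidence rate of [1] is proportional to $xf_S$. If an infection is introduced at time $t$ into a population governed by (1), the first new cases have the contact law $xf/m$. Their mean number of contacts is $\Lambda(t)m(t)$, where
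$$\Lambda(t)=\frac1{m(t)^2}\int_0^\infty x^2f(x,t)\,dx.$$
The macroscopic closure of [1] replaces this coefficient by its equilibrium value. For data satisfying (H) with finite second moment, Theorems 3.2, 4.3 and 4.5 give the following comparison.

| | $-1<\delta<0$ | $0<\delta<1$ |
|---|---|---|
| Tail of the frozen equilibrium $G_0$ | power law | stretched exponential |
| $\Lambda$ predicted by $G_0$ | infinite if $\lambda\le-\delta(1+\alpha)$ | finite |
| Mean of the solution | $m\sim(\alpha\eta_*t)^{1/\alpha}$ | $m\to0$ |
| Limit of the rescaled solution | $G_{\eta_*}$, stretched exponential | $G_0$, with a share $1-\varrho_0$ of the contacts lost at infinity |
| Limit of $\Lambda(t)$ | finite | $+\infty$ |

In particular, (1) has no stationary solution satisfying (H) when $0<|\delta|<1$.

For $\delta=1/2$, formula (3) gives the condensed share
$$1-\varrho_0=\frac1{64\lambda^2},\qquad\lambda>\frac18.$$
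It takes every value in $(0,1)$ as $\lambda$ varies. For the value $\lambda=5$ used in [1] it is only $1/1600$, but this is enough to make $\Lambda$ diverge. In the original time units a finite collapse time equals $2\tau T/\sigma^2$, so it tends to zero in the fast relaxation regime $\tau\to0$.

**Remark 5.1.** The macroscopic system of [1] is derived for $\delta\in\{-1,1\}$, where the mean is conserved, and our results do not affect it. They show that the tail behaviour at these two endpoints does not extend to the values in between. They concern the equation on the half-line, and we make no claim about its discretizations on bounded intervals.

## Conclusion

Under assumption (H), we have identified the asymptotic profile of the self-consistent contact dynamics for every $|\delta|<1$. Negative values of $\delta$, which give a power law when the mean is frozen, lead to self-similar growth with a slim-tailed profile. Positive values, which give slim tails when the mean is frozen, lead to collapse and to the condensation of an explicit share of the contacts. We have not treated the coupling with epidemic exchange or with controls. The shape of the condensate, and the exact collapse rate for rapidly decaying data, remain open.
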